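# The Cost of Infinitely Many Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that uses $n$ simulation runs has loss factor $L$ for a family of control variates if, for every output, its mean square error is at most $L/n$ times the optimally controlled variance. This paper studies the best loss factor when the simulation has an unlimited number of iid inputs, so that the controls outnumber the runs. For cross products of normal input streams along the edges of a graph, we show that the best loss factor among unbiased sampling schemes with non-negative weights is the projective rank of the graph, a parameter from quantum information theory. Using the theorem MIP\*=RE, we deduce that this quantity cannot be computed to within any constant factor, and that the best loss factor among all algorithms is also uncomputable. We also identify families for which Latin hypercube sampling and antithetics are exactly optimal, and families for which rotation sampling is exponentially far from optimal.

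## 1 Introduction

A simulation model turns a sequence $V_1, V_2, \ldots$ of independent and identically distributed (iid) inputs into an output $X$, and the analyst wants $\alpha = EX$. Let $\mathcal C$ be a family of controls, that is, of square-integrable functions of the inputs with mean zero. Let $\mathcal G$ be its closed linear span in $L^2$, and put

$$\sigma^2(X) = \min_{W \in \mathcal G} \operatorname{var}(X - W).$$

An analyst who knew the minimizing $W$ could achieve mean square error $\sigma^2(X)/n$ with $n$ runs. The "loss factor" measures the price of not knowing it.

For $d$ controls jointly normal with $X$, regression has loss factor $(n-2)/(n-d-2)$; see [8]. Glynn and Szechtman [5] show that, for a fixed output and finitely many controls, there is no first-order loss. Portier and Segers [14] let $d$ grow slowly with $n$. Recent work constructs random rules that are exact on $d$ given functions, with positive weights [12] or, for finite populations, with a sharp variance factor [17]. All these results concern the case of more runs than controls.

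In a terminating simulation, however, there is usually no bound on the number of inputs, and every input and every product of inputs supplies a control. The coefficients then cannot be estimated. One can still hope to choose the runs so that the controls cancel, as antithetics does for all odd functions of normal inputs. It is shown in [5] that antithetics, rotation sampling and post-stratification can each be read as an optimal use of suitable controls. Here we ask the reverse question: given the controls, how well can any method do?

The main results are the following.

1. For the stratum indicators of uniform inputs, Latin hypercube sampling has the smallest possible loss factor, $n/(n-1)$, whenever $n$ is a multiple of the number of strata. Its competitors may be adaptive, nonlinear and biased (Section 3).
2. A non-additive control, taken with all its relabelings, forces a loss factor of at least 2, provided that it is a finite sum of products of functions of single inputs with finite fourth moments. For unbiased schemes with non-negative weights, a sharp trade-off holds for all interactions (Section 4).
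3. For cross products of normal streams along the edges of a graph, the best loss factor among unbiased schemes with non-negative weights equals the projective rank of the graph (Section 5).
4. For the same controls, rotation sampling and its relatives achieve only the fractional chromatic number, which can be exponentially larger (Section 6).
5. For the same controls, the best loss factor is uncomputable (Section 7).

Thus, while finitely many controls lead to a system of linear equations, there is no general recipe for infinitely many, even when they are quadratic functions of normal inputs.

## 2 The Loss Factor of a Family of Controls

An *output* is a measurable function $X$ of the input sequence with $EX^2 < \infty$. An *$n$-run algorithm* chooses input sequences $v(1), \ldots, v(n)$, observes $X(v(1)), \ldots, X(v(n))$, and returns an estimate $\hat\alpha$. Each choice may depend measurably on the earlier observations and on auxiliary randomness. The algorithm has *loss factor* $L$ if

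$$E(\hat\alpha - EX)^2 \le L\,\sigma^2(X)/n \quad \text{for every output } X.$$

Let $\ell_n(\mathcal C)$ be the infimum of such $L$ over all $n$-run algorithms, and put $\ell(\mathcal C) = \inf_n \ell_n(\mathcal C)$.

A *sampling scheme* is an algorithm of the form

$$\nu(X) = \sum_{a=1}^n p_a X(v(a)),$$

where the weights $p_a \ge 0$ and the sequences $v(a)$ are generated without reference to $X$, and $E\nu(X) = EX$ for every output. Let $\ell^+(\mathcal C)$ be the infimum of the loss factors of sampling schemes, over all $n$. A scheme has loss factor $L$ if and only if

$$\nu(C) = 0 \text{ a.s. for } C \in \mathcal C, \qquad n \operatorname{var}\nu(X) \le L \operatorname{var} X \text{ for all } X. \tag{1}$$

Necessity is clear. For sufficiency, note that $\nu$ vanishes on $\mathcal G$ by continuity, and apply the inequality to $X - W$. So the loss factor of a scheme that cancels the controls is its worst-case variance relative to iid sampling. Taking $X = 1$ shows that the weights sum to one.

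To bound arbitrary algorithms, we replace them by matrices of low rank. The first step uses the standard fact that adaption does not help under a Gaussian prior; see [16]. For matrices, $\langle A, B\rangle = \operatorname{tr} A^TB$ and $\|A\|^2 = \langle A, A\rangle$.

**Lemma 1.** Let $\phi$ be a finite vector of outputs with finite fourth moments and $E\phi\phi^T = I$. For symmetric $A$, put $X_A = \phi^TA\phi$. Suppose that some $n$-run algorithm has loss factor $L$. Then, for any symmetric $B_1, \ldots, B_J$ and $\epsilon > 0$, there is a symmetric $M$ of rank at most $n$ such that

$$\langle A, M - I\rangle = 0 \quad \text{whenever } \sigma^2(X_A) = 0, \tag{2}$$

and

$$\sum_j \langle B_j, M - I\rangle^2 \le \frac Ln \sum_j \operatorname{var} X_{B_j} + \epsilon.$$

**Proof.** Let $(A_l)$ be a basis of the subspace $\{A : \sigma^2(X_A) = 0\}$, and let $(F_i)$ be an orthonormal basis of the symmetric matrices. For $\delta, t > 0$, apply the algorithm to $X_A$, where

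$$A = \sum_j \zeta_j B_j + \delta \sum_i \zeta_i' F_i + t\sum_l \zeta_l'' A_l$$

has independent standard normal coefficients. The mean square error, averaged over $A$, is at most

$$\beta = \frac Ln\Big(\sum_j \operatorname{var} X_{B_j} + \delta^2 \sum_i \operatorname{var} X_{F_i}\Big),$$

which does not depend on $t$. Put

$$q(B) = E\langle A, B\rangle^2 = \sum_j \langle B_j, B\rangle^2 + \delta^2\|B\|^2 + t^2\sum_l \langle A_l, B\rangle^2.$$

The target is $\langle A, I\rangle$, and the $a$'th observation is $\langle A, \phi_a\phi_a^T\rangle$, where $\phi_a = \phi(v(a))$. Fix the auxiliary randomness, so that $\phi_a$ is determined by the earlier observations. By induction on $a$, the conditional law of $A$ given the observations is normal, with the covariance it would have if the $\phi_a$'s had been fixed in advance. The conditional variance of the target is therefore

$$\min_{w \in \mathbb R^n} q\Big(\sum_a w_a\phi_a\phi_a^T - I\Big).$$

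Its expectation is at most $\beta$, so some symmetric $M_t$ of rank at most $n$ has $q(M_t - I) \le \beta$.

For fixed $\delta$, the $M_t$'s are bounded. Any limit point $M$ as $t \to \infty$ has rank at most $n$, satisfies (2), and has $\sum_j\langle B_j, M-I\rangle^2 \le \beta$. It remains to take $\delta$ small. ∎

We always apply Lemma 1 in the following setting. Let $u$ range over a finite set, and let $\phi_{ui}$, $i \ge 1$, be independent $\mathbb R^r$-valued outputs with mean zero, identity covariance, and uniformly bounded fourth moments. Let $\phi$ consist of the constant 1 and the components $\phi_{uis}$ with $i \le D$ and $s \le r$. Given $M$, let $M^u$ be the $D \times D$ matrix with entries

$$M^u_{ij} = \sum_{s=1}^r M_{uis,\,ujs},$$

and let $\rho_u$ be its number of positive eigenvalues. The next proof rests on the trace inequality behind Welch's bound [18].

**Lemma 2.** Suppose that some $n$-run algorithm has loss factor $L$, and let $(\pi_u)$ be a probability vector. For $D$ large enough, there is a symmetric $M$ of rank at most $n$ that satisfies (2), has all $\rho_u \ge 1$, and has

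$$\sum_u \frac{\pi_u}{\rho_u} \le \frac{L}{rn}. \tag{3}$$

**Proof.** Apply Lemma 1, with $\epsilon = 1/D$, to the outputs

$$\Big(\frac{\pi_u}{rD^2}\Big)^{1/2}\phi_{ui}^T\phi_{uj} \quad (i, j \le D), \qquad D^{-3/4}\sum_{i \le D}\phi_{ui}^T\phi_{ui},$$

for all $u$. Since $\operatorname{var}\phi_{ui}^T\phi_{uj} = r$ for $i \ne j$, their variances sum to $1 + o(1)$ as $D \to \infty$. Hence

$$\sum_u \pi_u\frac{\|M^u - rI\|^2}{rD^2} + D^{-3/2}\sum_u(\operatorname{tr} M^u - rD)^2 \le \frac Ln + o(1).$$

In particular, $\operatorname{tr} M^u = rD + O(D^{3/4})$, so $1 \le \rho_u \le rn$ for large $D$. Because $\operatorname{tr} M^u \le \rho_u^{1/2}\|M^u\|$ and $\|rI\| = rD^{1/2}$,

$$\|M^u - rI\|/D \ge r\rho_u^{-1/2} - o(1).$$

This gives (3) up to a term $o(1)$. The left-hand side of (3) takes values in a finite set that does not depend on $D$, so that term can be dropped for large $D$. ∎

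## 3 Connections to Stratification

Latin hypercube sampling [10] stratifies every uniform input at once. Independently for each $i$, it places one of $v_i(1), \ldots, v_i(n)$ uniformly in each of $n$ equal subintervals of $[0,1]$, in random order, and it uses equal weights. Owen [13] showed that its variance is at most $\operatorname{var} X/(n-1)$ for every output depending on finitely many inputs. The bound extends to all outputs by $L^2$ approximation. Thus, stratifying all the inputs costs at most one run. Our first result shows that this run must be paid.

**Theorem 1.** Let $n \ge 2$. Suppose that $\mathcal G$ contains $g(V_i)$ for all $i$, where $0 < Eg(V_1)^4 < \infty$. Then $\ell_n(\mathcal C) \ge n/(n-1)$.

Equality holds if the inputs are uniform on $[0,1]$, $\mathcal C$ consists of the centered indicators of $b \ge 2$ equal strata for each input, and $b$ divides $n$.

**Proof.** Scale $g$ to have unit variance, and apply Lemma 2 with one index $u$, $r = 1$, and $\phi_{ui} = g(V_i)$. The outputs $1$ and $1 \cdot g(V_i)$ have $\sigma^2 = 0$. By (2), the row of $M$ belonging to the constant is $(1, 0, \ldots, 0)$. Hence $M^u$ has rank at most $n - 1$, and (3) gives $L \ge n/(n-1)$.

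When $b$ divides $n$, Latin hypercube sampling cancels the centered indicators. By Owen's bound, it satisfies (1) with $L = n/(n-1)$. ∎

## 4 Connections to Antithetics

We next consider controls that involve several inputs. A function $h$ of finitely many inputs has a Hoeffding decomposition $h = Eh + \sum_J h_J$, over non-empty sets $J$. The component $h_J$ depends on the inputs in $J$ and has mean zero in each of them separately. We call $h$ *additive* if $h_J = 0$ whenever $|J| \ge 2$. A *relabeling* of $h(V_1, \ldots, V_k)$ is a function $h(V_{i_1}, \ldots, V_{i_k})$ with distinct indices.

**Theorem 2.** Suppose that $\mathcal C$ contains all relabelings of a non-additive control $h$, and that $h$ is a finite sum of products $g_1(V_1)\cdots g_k(V_k)$ whose factors have finite fourth moments. Then $\ell(\mathcal C) \ge 2$.

**Proof.** If we average over many positions of one argument, the result converges in $L^2$ to the function with that argument integrated out. So $\mathcal G$ contains all relabelings of the conditional expectations of $h$ given subsets of its arguments, and hence of its Hoeffding components.

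We may therefore replace $h$ by a non-zero component that depends on $k \ge 2$ inputs. This component is again a finite sum of products. A singular value decomposition gives

$$h = \sum_{s=1}^r \lambda_s f_s(V_1)\,g_s(V_2, \ldots, V_k), \tag{4}$$

where $\lambda_s > 0$, and both $(f_s)$ and $(g_s)$ are orthonormal systems with mean zero and finite fourth moments.

Let $\phi_{1i}$ and $\phi_{2j}$ be copies of $(f_s)$ and $(g_s)$ on disjoint sets of inputs, and apply Lemma 2 with $\pi = (1/2, 1/2)$. Write $M = Y^TSY$, where $Y$ has $n$ rows and $S$ is diagonal with entries $\pm1$. Let $y_{ui} \in \mathbb R^{rn}$ be the stack of the $r$ columns of $Y$ belonging to $\phi_{ui}$. By (2),

$$y_{1i}^T\,(\operatorname{diag}(\lambda) \otimes S)\,y_{2j} = 0$$

for all $i$ and $j$. The middle matrix is non-singular, so the spans of the $y_{1i}$'s and of the $y_{2j}$'s have dimensions summing to at most $rn$. These dimensions bound the ranks of $M^1$ and $M^2$. Hence $\rho_1 + \rho_2 \le rn$, and (3) gives $L \ge 2$. ∎

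For standard normal inputs, the antithetic pair $(V, -V)$ satisfies (1) with $L = 2$ for every family of odd controls. It is therefore optimal among all algorithms for, say, the family of products $V_iV_jV_k$ with distinct indices.

Theorems 1 and 2 also give a dichotomy. Let the inputs be uniform, and fix $b$. Let $\mathcal C$ be closed under relabeling, with $\mathcal G \ne \{0\}$, and suppose that each control is a function of finitely many of the stratum labels $\lfloor bV_i\rfloor$. Then $\ell(\mathcal C) = 1$ if every control is additive, and $\ell(\mathcal C) \ge 2$ otherwise.

For sampling schemes, the obstruction also applies to partial cancellation, and it needs no assumption on the form of the interaction. Let $\eta^2(X) = \sum_{|J| \ge 2}EX_J^2$. For a permutation $\tau$ of $\{1, \ldots, D\}$, let $X^\tau$ be the corresponding relabeling of $X$.

**Theorem 3.** Suppose that an $n$-run sampling scheme satisfies $n\operatorname{var}\nu(Z) \le K\operatorname{var} Z$ for every output $Z$. If $X$ depends on finitely many inputs, then

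$$\liminf_{D \to \infty}\ \frac1{D!}\sum_\tau n\operatorname{var}\nu(X^\tau) \ge (2 - K)\,\eta^2(X).$$

**Proof.** The bilinear form $Q(Z, Z') = n\operatorname{cov}(\nu(Z), \nu(Z'))$ has norm at most $K$ on $L^2$. Let $\tau$ be uniformly distributed and independent of the scheme.

Suppose that $j \in J' \setminus J$, and fix the positions of the other arguments of $X$. The copies of $X_{J'}^\tau$ for different values of $\tau(j)$ are orthogonal, so their average has norm $O(D^{-1/2})$. Hence $EQ(X_J^\tau, X_{J'}^\tau) \to 0$. It therefore suffices to treat one component $h = X_J$ with $|J| = k \ge 2$. By continuity of $Q$, we may assume that $h$ has the form (4), with bounded $f_s$ and $g_s$.

Put $B = \lfloor D/k\rfloor$, and use $\tau$ to select $B$ single positions and $B$ tuples of $k - 1$ positions, all disjoint. Form an $rn \times 2B$ matrix $Y$ with one column for each of these. Its entry in row $(s, a)$ is $(\lambda_sp_a)^{1/2}$ times the value, in run $a$, of $f_s$ at the single position or of $g_s$ at the tuple.

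Of the entries of $Y^TY$, $2B^2$ are distributed as $\nu(h^\tau)$. The other off-diagonal entries, fewer than $2B^2$ in number, are values of $\nu$ at outputs with mean zero and variance $\sum_s\lambda_s^2 = Eh^2$. The diagonal entries are bounded. So

$$nE\|Y^TY\|^2 \le 2B^2\big(EQ(h^\tau, h^\tau) + K\,Eh^2\big) + O(B).$$

On the other hand, $\|Y^TY\| = \|YY^T\|$. For each $s$, the $n$ diagonal entries of $YY^T$ in rows $(s, a)$ have a sum with mean $2B\lambda_s$. By the Cauchy-Schwarz inequality,

$$nE\|YY^T\|^2 \ge \sum_s(2B\lambda_s)^2 = 4B^2Eh^2.$$

Comparing the two bounds and letting $D \to \infty$ proves the result. ∎

The bound is attained. With normal inputs, $j$ antithetic pairs and $n - 2j$ independent runs have $K = 1 + 2j/n$, and they give $n\operatorname{var}\nu(V_1V_2V_3) = 2 - K$.

Latin hypercube sampling has $K \to 1$ and $n\operatorname{var}\nu(X) \to \eta^2(X)$ as $n \to \infty$; see [15]. Thus, in the averaged sense of Theorem 3, no sequence of schemes with $K \to 1$ improves on it at first order.

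## 5 Cross-Product Controls and Projective Rank

We now determine the cost of a large class of interactions. From here on, the inputs $V_i = (V_i^1, \ldots, V_i^k)$ are standard normal vectors. We think of $(V_i^u : i \ge 1)$ as the $u$'th input stream. For a graph $G$ on the $k$ streams, let

$$\mathcal C_G = \{V_i^uV_j^v : uv \text{ is an edge of } G,\ i, j \ge 1\},$$

and write $\ell(G)$ and $\ell^+(G)$ for its loss factors.

A *representation* of $G$ in $\mathbb R^N$ assigns a subspace $F_u$ to each vertex, so that adjacent vertices receive orthogonal subspaces. The *projective rank* $\xi(G)$, introduced by Mančinska and Roberson [9], is the infimum of $N/r$ over representations whose subspaces all have dimension $r \ge 1$. Complex subspaces give the same number, since passing from $\mathbb C^N$ to $\mathbb R^{2N}$ doubles both $N$ and $r$. Clearly $\omega \le \xi \le k$, where $\omega = \omega(G)$ is the size of a largest clique.

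**Theorem 4.** For every finite graph $G$,

$$\omega + 1 - \frac\omega\xi \ \le\ \ell(G)\ \le\ \ell^+(G) = \xi.$$

In particular, $\ell(G) = \omega$ if and only if $\xi = \omega$. Furthermore, if an $n$-run sampling scheme satisfies (1) merely for the controls and outputs that depend on $V_1, \ldots, V_D$, then

$$L \ge \frac{\xi D - n}{D + 1}. \tag{5}$$

**Proof.** We first construct the schemes. Let $\Sigma_1, \ldots, \Sigma_k$ be $n \times n$ correlation matrices with eigenvalues at most $K$, such that $\Sigma_u\Sigma_v = 0$ for every edge $uv$. Generate the columns $(v_i^u(a) : a \le n)$ independently over $(i, u)$, with law $N(0, \Sigma_u)$, and use equal weights. Each run has the correct law. Columns from adjacent streams are orthogonal, so the controls cancel.

Consider the orthonormal basis of products $H_\kappa$ of Hermite polynomials, where $\kappa_{iu}$ is the degree in $V_i^u$. Distinct products are uncorrelated even when evaluated in different runs, and for $\kappa \ne 0$,

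$$n\operatorname{var}\nu(H_\kappa) = \frac1n\sum_{a,b}\prod_{i,u}\Sigma_u(a, b)^{\kappa_{iu}}.$$

In total degree one, this is at most $K$ by the eigenvalue bound. In higher degree, bound all but two factors by one in absolute value, and use the Cauchy-Schwarz inequality with $\|\Sigma_u\|^2 \le K\operatorname{tr}\Sigma_u = Kn$. The result is again at most $K$. So the scheme satisfies (1) with $L = K$.

Now let $P_u$ be the projections of a representation in $\mathbb R^N$ with subspaces of dimension $r$. We must turn them into matrices with constant diagonal. Regard the complex $N \times N$ matrices as a real Euclidean space of dimension $n = 2N^2$, with inner product $N^{-1}\operatorname{Re}\operatorname{tr} A^*B$. Let $R$ be the cyclic shift matrix, and let $\Omega$ be the diagonal matrix of the $N$'th roots of unity, in order. The unitary matrices

$$R^s\Omega^t, \qquad \sqrt{-1}\,R^s\Omega^t \qquad (0 \le s, t < N)$$

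form an orthonormal basis of this space. Left multiplication by $P_u$ is an orthogonal projection $\Pi_u$. Its diagonal entry at the basis element $U$ is $N^{-1}\operatorname{tr} U^*P_uU = r/N$. Hence the matrices $\Sigma_u = (N/r)\Pi_u$ meet our requirements with $K = N/r$, and $\ell^+(G) \le \xi$.

For the lower bounds, we need a dual description of $\xi$. By taking direct sums, we see that the vectors $(\dim F_u/N)_u$ of all representations have a convex closure. Since subspaces can be shrunk, the largest value of the minimum coordinate on this set is $1/\xi$. The minimax theorem gives a probability vector $\pi^*$ such that every representation satisfies

$$\sum_u\pi_u^*\dim F_u \le N/\xi. \tag{6}$$

Consider a scheme as in the last assertion. Let $F_u \subseteq \mathbb R^n$ be the span of the vectors $(p_a^{1/2}v_i^u(a))_a$ for $i \le D$, let $r_u = \dim F_u$, and let $M^u$ be their Gram matrix. Since the controls cancel, the $F_u$'s form a representation almost surely. The entries of $M^u$ are $\nu(V_i^uV_j^u)$, so

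$$E\operatorname{tr} M^u = D, \qquad E\|M^u\|^2 \le D + \frac LnD(D+1).$$

Because $\operatorname{tr} M^u \le r_u^{1/2}\|M^u\|$, the Cauchy-Schwarz inequality yields

$$D \le Er_u\cdot\Big(1 + \frac Ln(D+1)\Big). \tag{7}$$

By (6), some $u$ has $Er_u \le n/\xi$. This proves (5), and letting $D \to \infty$ gives $\ell^+(G) \ge \xi$.

Finally, consider an arbitrary $n$-run algorithm with loss factor $L$. Put $\theta = (\omega + 1 - \omega/\xi)^{-1} \in (0, 1]$, and let $\pi'$ be uniform on a largest clique. Apply Lemma 2 with $r = 1$, $\phi_{ui} = V_i^u$, and $\pi = \theta\pi^* + (1-\theta)\pi'$. Write $M = Y^TSY$, where $S = \operatorname{diag}(I_p, -I_q)$ and $p + q = n$.

The columns of $Y$ belonging to stream $u$ span a space that contains a $\rho_u$-dimensional subspace $F_u$ on which $S$ is positive definite. By (2), the subspaces of adjacent vertices are $S$-orthogonal. Over a clique, their sum is direct and $S$ is positive definite on it, so

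$$\sum_u\pi_u'\rho_u \le p/\omega.$$

The intersections $F_u \cap (\mathbb R^p \times \{0\})$ have dimension at least $\rho_u - q$, and they form a representation in $\mathbb R^p$. By (6),

$$\sum_u\pi_u^*\rho_u \le p/\xi + q.$$

Our choice of $\theta$ makes $\theta/\xi + (1-\theta)/\omega = \theta$. Hence $\sum_u\pi_u\rho_u \le \theta(p + q) = \theta n$. Jensen's inequality and (3) now give $L \ge 1/\theta$. ∎

By (5), the projective rank governs sampling schemes as soon as each stream has many more inputs than there are runs. When $\xi = \omega$, as for bipartite or complete graphs, neither adaption, bias, nor negative weights can improve on $\ell^+(G)$. When $\xi > \omega$, Theorem 4 only brackets $\ell(G)$, and we have not determined its exact value.

## 6 Connections to Rotation Sampling

In rotation sampling [3], the values of each input across the runs form a stationary process on a cyclic group. This stationarity is what makes equal weights optimal in [5].

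More generally, say that a sampling scheme is of *rotation type* if it has equal weights, its runs are indexed by a finite abelian group $H$, and the columns $(v_i^u(a) : a \in H)$ are independent stationary processes, conditionally on some random element $\Theta$. With normal inputs generated by inversion, this class includes antithetics, rotation sampling, Latin hypercube sampling, randomly shifted lattice rules, and digitally shifted digital nets. The generators of the last two may be random.

The *fractional chromatic number* $\chi_f(G)$ is the minimum of $N/r$ over assignments of $r$-element subsets of $\{1, \ldots, N\}$ to the vertices, such that adjacent vertices receive disjoint sets.

**Theorem 5.** The infimum of the loss factors for $\mathcal C_G$ over schemes of rotation type is $\chi_f(G)$. There is a constant $\gamma > 1$ such that, for every sufficiently large power of two $t$, some graph has $\ell(G) = \ell^+(G) = t$ and $\chi_f(G) \ge \gamma^t$.

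**Proof.** Consider a scheme of rotation type with loss factor $L$. Given $\Theta$, the second moment matrix $R_i^u$ of a column is diagonalized by the characters of $H$. The column lies almost surely in the span of the characters with non-zero eigenvalue. Let $\hat H_u$ be the set of characters that occur in this way for some $i \le D$. Then $r_u \le |\hat H_u|$ in (7).

If $uv$ is an edge, cancellation and conditional independence give

$$0 = n^2E\big(\nu(V_i^uV_j^v)^2 \mid \Theta\big) = \operatorname{tr} R_i^uR_j^v,$$

so $\hat H_u$ and $\hat H_v$ are disjoint. The streams that use a given character thus form an independent set of $G$. By linear programming duality, some probability vector $\pi$ gives mass at most $1/\chi_f$ to every independent set. Hence $\sum_u\pi_u|\hat H_u| \le n/\chi_f$, and some $u$ has $Er_u \le n/\chi_f$. Letting $D \to \infty$ in (7) gives $L \ge \chi_f$.

Conversely, take an assignment with $N/r = \chi_f$. From the real characters of $H = \mathbb Z_2^j$, form $N$ disjoint groups of size $\lfloor 2^j/N\rfloor$. Let $\Pi_u$ be the projection onto the $r$ groups assigned to $u$. It is translation invariant, so a multiple of it is a correlation matrix. The construction in Theorem 4 then gives a scheme of rotation type with loss factor $2^j/(r\lfloor 2^j/N\rfloor)$, which tends to $\chi_f$.

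For the last assertion, let $G$ have vertex set $\{\pm1\}^t$, with orthogonal vectors adjacent. The lines spanned by the vertices give $\xi \le t$, and the rows of a Hadamard matrix give $\omega \ge t$. So $\ell(G) = \ell^+(G) = t$ by Theorem 4. Frankl and Rödl [4] proved that, for some $c > 0$ and all large $t$ divisible by 4, every independent set of this graph has at most $(2-c)^t$ elements. Hence $\chi_f(G) \ge (2/(2-c))^t$. ∎

The same graphs separate the quantum and classical chromatic numbers; see [1]. Here they show what a scheme can lose by giving its streams correlation matrices that commute.

## 7 Connection to the Halting Problem

The fractional chromatic number is the value of a linear program, so the optimum within the class of Section 6 can be computed. We now show that the unrestricted optimum cannot.

We use the theorem MIP\*=RE of Ji, Natarajan, Vidick, Wright and Yuen [7] in its synchronous form; see also [11]. A *game* consists of finite sets of questions and answers, and a set of forbidden quadruples $(x, a, y, b)$, where $x, y$ are questions and $a, b$ are answers. A *strategy* on $\mathbb C^N$, $N \ge 1$, is a family of orthogonal projections $P_a^x$ with $\sum_aP_a^x = I$ for each $x$. The theorem provides an algorithm that turns any Turing machine into a game with the following properties:

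- If the machine halts, some strategy has $P_a^xP_b^y = 0$ for every forbidden quadruple.
- If it does not halt, every strategy on every $\mathbb C^N$ has $\sum\operatorname{tr} P_a^xP_b^y \ge N/2$, where the sum is over the forbidden quadruples.

Reductions from such games to quantum graph parameters are known; see [6]. We give a direct one suited to the projective rank.

**Lemma 3.** There is an algorithm that turns any Turing machine into a graph $G$ and an integer $m \le \omega(G)$, such that $\xi(G) = m$ if the machine halts and $\xi(G) > m$ otherwise.

**Proof.** Form the game. Let $\mathcal A_x$ be the set of answers $a$ for which $(x, a, x, a)$ is not forbidden. Let $H$ be the vector space over $\mathbb Z_3$ with one basis vector $e_{xa}$ for each question and answer, and put $m = |H|$. The vertices of $G$ are the pairs $(0, h)$ and $(x, h)$, where $h \in H$ and $x$ is a question. We join:

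(a) any two distinct vertices with the same first coordinate;

(b) $(0, h)$ and $(x, h')$, unless $h' - h = e_{xa}$ for some $a \in \mathcal A_x$;

(c) $(x, h + e_{xa})$ and $(y, h + e_{yb})$, for each $h$ and each forbidden $(x, a, y, b)$ with $x \ne y$.

By (a), $m \le \omega \le \xi$.

Suppose that the machine halts, and take a strategy on $\mathbb C^N$ whose forbidden products vanish. In particular, $P_a^x = 0$ for $a \notin \mathcal A_x$. Let $\Delta_h$ be the projection onto coordinate $h$ of $\mathbb C^H$. Assign to $(0, h)$ and $(x, h)$ the projections

$$\Delta_h \otimes I \qquad\text{and}\qquad \sum_a\Delta_{h - e_{xa}} \otimes P_a^x$$

on $\mathbb C^H \otimes \mathbb C^N$. Each has rank $N$. Their products vanish along edges of types (a) and (b). Along an edge of type (c), the product is $\Delta_h \otimes P_a^xP_b^y = 0$. So $\xi = m$.

Conversely, suppose that $\xi = m$. Then there is a sequence of representations in $\mathbb R^N$, with subspaces of dimension $r$, for which $N - mr = o(r)$. Let $S_h$ and $Z_h^x$ be the projections at $(0, h)$ and $(x, h)$. Write $A \equiv B$ if $A - B$ has rank $o(r)$ along the sequence. By (a),

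$$\sum_hS_h \equiv I, \qquad \sum_hZ_h^x \equiv I.$$

Fix $x$, and put $Z_a = Z^x_{e_{xa}}$ for $a \in \mathcal A_x$. By (b),

$$S_0\sum_aZ_a \equiv S_0. \tag{8}$$

Let $a \ne a'$. By (b), $Z_aS_hZ_{a'}$ vanishes unless $e_{xa} - h = e_{xc}$ and $e_{xa'} - h = e_{xc'}$ for some $c$ and $c'$. In that case $e_{xa} + e_{xc'} = e_{xa'} + e_{xc}$, which over $\mathbb Z_3$ forces $c = a$, and so $h = 0$. Therefore

$$Z_aS_0Z_{a'} = Z_a\Big(\sum_hS_h\Big)Z_{a'} \equiv Z_aZ_{a'} = 0.$$

With (8), this gives $Z_aS_0 \equiv Z_aS_0Z_a$. Transposing, we conclude that $Z_aS_0 \equiv S_0Z_a$.

Let $F$ be the range of $S_0$. On a subspace of $F$ of codimension $o(r)$, every vector $z$ satisfies $z = \sum_aZ_az$ and $Z_az \in F$ for all $a$. Put $F_a^x = F \cap \operatorname{range} Z_a$ for $a \in \mathcal A_x$, and $F_a^x = \{0\}$ otherwise. For each $x$, these subspaces are mutually orthogonal and fill all but $o(r)$ dimensions of $F$. For a forbidden quadruple, $F_a^x \perp F_b^y$. This follows from (c) with $h = 0$ if $x \ne y$, and from (a) and the definition of $\mathcal A_x$ if $x = y$.

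For each $x$, add the missing dimensions to one answer. This produces a strategy on the complexification of $F$, which has dimension $r$, whose forbidden sum is $o(r)$. Hence the machine halts. ∎

**Theorem 6.** For normal inputs and the families $\mathcal C_G$:

(i) No algorithm decides, given $G$ and an integer $m$, whether $\ell(G) \le m$. No algorithm computes $\ell(G)$ to a prescribed accuracy. The same is true of $\ell^+(G)$.

(ii) There is no constant $c$ for which some algorithm computes $\ell^+(G)$ to within a factor $c$ for all $G$.

(iii) There is no constant $c$ and computable function $b$ such that every $G$ has a sampling scheme with at most $b(G)$ runs and loss factor at most $c\,\ell^+(G)$.

**Proof.** Take $G$ and $m$ from Lemma 3. If the machine halts, then $\omega = \xi = m$, so $\ell(G) = \ell^+(G) = m$ by Theorem 4. If it does not, then either $\omega > m$ or $\xi > \omega = m$. In both cases, Theorem 4 gives $\ell^+(G) \ge \ell(G) > m$.

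A decision procedure would therefore solve the halting problem. So would a procedure of arbitrary accuracy. Run alongside the machine with increasing accuracy, it would eventually certify the strict inequality unless the machine halted. This proves (i).

For (ii), we use the multiplicativity of $\xi$, which is known from [2]. The lexicographic product $G[G']$ joins $(u, u')$ to $(v, v')$ if $uv$ is an edge of $G$, or if $u = v$ and $u'v'$ is an edge of $G'$. Tensor products of representations give $\xi(G[G']) \le \xi(G)\xi(G')$. Conversely, in a representation of $G[G']$ by subspaces of dimension $r$, each copy of $G'$ spans at least $r\xi(G')$ dimensions, and these spans represent $G$. So equality holds.

An approximation within a factor $c$ for the $t$'th lexicographic power of $G$ thus determines $\ell^+(G) = \xi(G)$ within a factor $c^{1/t}$. This contradicts (i).

For (iii), note that the existence of a representation in $\mathbb R^n$ with prescribed dimensions is a question about a finite system of real polynomial equations, and so is decidable by Tarski's theorem. Linear programming then yields the largest value $\mu_n$ of the minimum coordinate over the convex hull of the possible dimension vectors. By (6), $n/\mu_n \ge \xi$. The vector $(Er_u)_u$ in (7) lies in that convex hull, so every $n$-run scheme has loss factor at least $n/\mu_n$. If $c$ and $b$ existed, the computable number $\min_{n \le b(G)}n/\mu_n$ would lie in $[\xi, c\xi]$, contradicting (ii). ∎

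## References

1. Avis, D., Hasegawa, J., Kikuchi, Y., and Y. Sasaki (2006) A Quantum Protocol to Win the Graph Colouring Game on All Hadamard Graphs. IEICE Trans. Fundamentals E89-A:1378-1381.
2. Cubitt, T., Mančinska, L., Roberson, D.E., Severini, S., Stahlke, D., and A. Winter (2014) Bounds on Entanglement-Assisted Source-Channel Coding via the Lovász ϑ Number and Its Variants. IEEE Trans. Inform. Theory 60:7330-7344.
3. Fishman, G.S., and B.D. Huang (1983) Antithetic Variates Revisited. Comm. ACM 26:964-971.
4. Frankl, P., and V. Rödl (1987) Forbidden Intersections. Trans. Amer. Math. Soc. 300:259-286.
5. Glynn, P.W., and R. Szechtman (2002) Some New Perspectives on the Method of Control Variates. In: Monte Carlo and Quasi-Monte Carlo Methods 2000, 27-49. Springer, Berlin.
6. Harris, S.J. (2024) Universality of Graph Homomorphism Games and the Quantum Coloring Problem. Ann. Henri Poincaré 25.
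7. Ji, Z., Natarajan, A., Vidick, T., Wright, J., and H. Yuen (2021) MIP\*=RE. Comm. ACM 64:11:131-138. Full version arXiv:2001.04383.
8. Lavenberg, S.S., and P.D. Welch (1981) A Perspective on the Use of Control Variables to Increase the Efficiency of Monte Carlo Simulations. Management Sci. 27:322-335.
9. Mančinska, L., and D.E. Roberson (2016) Quantum Homomorphisms. J. Combin. Theory Ser. B 118:228-267.
10. McKay, M.D., Beckman, R.J., and W.J. Conover (1979) A Comparison of Three Methods for Selecting Values of Input Variables in the Analysis of Output from a Computer Code. Technometrics 21:239-245.
11. Mousavi, H., Nezhadi, S.S., and H. Yuen (2022) Nonlocal Games, Compression Theorems, and the Arithmetical Hierarchy. Proc. 54th ACM Symposium on Theory of Computing.
12. Neumayer, S., Schäfer, M., and T. Ullrich (2026) Random Nodes with Positive Weights: Richter-Tchakaloff Rules and Optimal Positive Quadrature. arXiv:2610.32699.
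13. Owen, A.B. (1997) Monte Carlo Variance of Scrambled Net Quadrature. SIAM J. Numer. Anal. 34:1884-1910.
14. Portier, F., and J. Segers (2019) Monte Carlo Integration with a Growing Number of Control Variates. J. Appl. Probab. 56:1168-1186.
15. Stein, M. (1987) Large Sample Properties of Simulations Using Latin Hypercube Sampling. Technometrics 29:143-151.
16. Traub, J.F., Wasilkowski, G.W., and H. Woźniakowski (1988) Information-Based Complexity. Academic Press, Boston.
17. Wang, Z., and M. Li (2026) Protected Unbiased Sparsification: A Sharp Loewner Curve. arXiv:2611.15247.
18. Welch, L.R. (1974) Lower Bounds on the Maximum Cross Correlation of Signals. IEEE Trans. Inform. Theory 20:397-399.
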